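# Repeated resampling and requantization of band-limited Gaussian signals: how much of the degradation is irreversible

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band-limited Gaussian signal with flat spectrum is digitized by a uniform quantizer without clipping. It then undergoes $n$ ideal fractional delays, each followed by requantization. The delays belong to a fixed finite set of non-integers, and the quantizers use subtractive dither known to the receiver. The accumulated noise corrupts about $\frac12\log_2 n$ bits of each sample. We prove that, if the signal occupies any fraction less than one of the Nyquist band, a nonlinear estimator restores all but a bounded mean number of bits. The bound depends neither on $n$ nor on the signal amplitude. If the signal fills the band, the information destroyed is $o(\log n)$ per sample, but for a constant irrational delay the estimation error has no such uniform bound. The upper bounds also hold without dither in the limit of dense quantization, provided that no sampling grid is used twice. The estimator is not claimed to be computationally efficient.

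*Keywords:* quantization, interpolation, generation loss, entropy rate

## 1. INTRODUCTION

A digitized signal may be moved from one sampling grid to another many times along a processing chain. After each interpolation its samples are rounded again to fit the registers. Without rounding, these operations are exactly reversible [1]. With rounding, each adds an error, and one wants to know how much of the original signal is left.

A single conversion was analysed by Lanucara and Borghi, first for one-bit quantizers [2] and then for multilevel ones [3]. For a Gaussian signal with flat spectrum they obtained approximate expressions for the joint distribution of the converted sample and its target. They stressed the need for theoretical bounds on the degradation, and left dense quantization without clipping for later study. Chains of conversions are usually described by the additive noise model [4]. In that model, $n$ conversions with step $\Delta$ add noise of power $n\Delta^2/12$.

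The noise power does not tell whether the damage can be undone. After a single quantizer, estimates consistent with oversampled data can outperform linear ones [5]. In radio astronomy, rounding back to the original levels has been considered for removing small processing errors [6]. For long chains, the closest rigorous result known to us is negative. Guihéneuf [7] proved that a generic sequence of rounded isometries of a finite-dimensional space maps the integer lattice onto sets whose density tends to zero.

The present paper shows that, for ideal fractional delays from a finite set and uniform quantizers with known dither, almost all of the accumulated degradation is reversible. With any guard band, the mean number of bits that cannot be restored is bounded independently of the length of the chain (Theorem 1). Without a guard band, only $o(\log n)$ bits per sample are destroyed (Theorem 2), although the error bound can fail (Theorem 3). The upper bounds extend to the undithered converter of Ref. [3] in the dense limit, when the grids are distinct (Theorem 4).

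The proof considers two inputs that give the same output. Their difference must be steered to zero against its tendency to diffuse. We show that this costs, to first order, the logarithm of its amplitude per sample. With a guard band, a large difference has too little entropy to pay that cost. The diffusion rule for differences appears in Ref. [7]. We also adapt the duality method for annihilating particle systems [8] and the use of entropy to replace local quantities by their averages [9].

## 2. PRELIMINARIES

The sampling period is one. Let $x(t)$ be a stationary Gaussian process with zero mean, variance $\sigma^2$, and flat spectrum on $[-\beta/2,\beta/2]$, where $0<\beta\le1$. Fix a finite set $\Lambda\subset(0,1)$. Stage $k$ uses the grid $\mathbb Z+t_k$, where $t_k\in[0,1)$, $t_0=0$, and each delay $t_k-t_{k-1}$ belongs to $\Lambda$ modulo one. Write

$$S_kv(t)=\sum_jv(j)\,\mathrm{sinc}(t-j-t_k),\qquad \mathrm{sinc}\,t=\frac{\sin\pi t}{\pi t}.$$

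Starting from $x_{-1}=x$, the chain computes, for $k=0,\dots,n$,

$$z_k(j)=\left\lfloor \frac{x_{k-1}(j+t_k)}{\Delta}+\theta_k(j)+\frac12\right\rfloor,\qquad x_k=\Delta\,S_k(z_k-\theta_k).\tag{1}$$

Stage 0 is the A/D conversion. Until Sec. 5, the dithers $\theta_k(j)$ are independent, uniform on $[0,1)$, and independent of $x$. The sequences in Eq. (1) are stationary and mixing, so they have no spectral line at frequency $1/2$. The sampling theorem therefore holds in mean square and gives

$$x_k=x_{k-1}+\Delta\,S_ke_k,\qquad |e_k(j)|\le\tfrac12 .\tag{2}$$

Conditioning on $x$ and on the earlier dithers shows that all the $e_k(j)$ are independent and uniform. Thus $x_n-x$ has variance $(n+1)\Delta^2/12$. Filtering it to the signal band only multiplies this by $\beta$.

The receiver knows the parameters of the chain and observes $\mathcal O=(z_n,\theta_0,\dots,\theta_n)$. We measure the irreversible degradation by

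$$\mathcal E_n=\sup_t\,\inf_{\hat x}\,E\log\left(1+\frac{|\hat x-x(t)|}{\Delta}\right),\qquad \mathcal L_n=h(z_0\mid\mathcal O).\tag{3}$$

Here $\hat x$ ranges over functions of $\mathcal O$, $h$ is the entropy rate per sample, and logarithms are natural. Up to the factor $\log2$, $\mathcal E_n$ counts the low-order bits that cannot be restored, and $\mathcal L_n$ counts the bits of information lost about the first digitization.

For discrete stationary sequences of finite entropy, and a shift-invariant σ-field $\mathcal G$, we use the chain rule [10]

$$h(v\mid\mathcal G)+h(w\mid\mathcal G,v)=h(v,w\mid\mathcal G)=h(w\mid\mathcal G)+h(v\mid\mathcal G,w),\tag{4}$$

and the continuity of $h(v\mid\mathcal G)$ along increasing σ-fields. For an integer random variable, comparison with the law proportional to $(1+|v|)^{-1-\varepsilon}$ gives

$$H(v)\le(1+\varepsilon)E\log(1+|v|)+C_\varepsilon.\tag{5}$$

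We write $\|y\|$ for the distance from $y$ to $\mathbb Z$, and scale so that $\Delta=1$. Positive constants $c,C$ may depend on $\Lambda$, on the integer $M$ introduced below, and on any parameters shown as subscripts. They never depend on $n$, $\sigma$, or the sequence of delays.

## 3. THEORETICAL ANALYSIS

A *merging pair* consists of two arrays $e_k(j),e'_k(j)$, $0\le k\le n$, with the following properties. They are jointly stationary in $j$. Each array has independent entries, uniform on $(-\frac12,\frac12)$. With $\zeta_k=e'_k-e_k$, the functions

$$d_k=-\sum_{l=k+1}^nS_l\zeta_l\qquad(k\ge-1)\tag{6}$$

satisfy $d_k(j+t_k)\in\mathbb Z$ for $k\ge0$. We continue the delays within $\Lambda$ and set $\zeta_k=0$ for $k>n$. The entropy rate of the integer sequence $d_0(j)$ is denoted by $h(d_0)$.

Two copies of the chain that are conditionally independent given $\mathcal O$ form a merging pair, with $d_k=x'_k-x_k$.

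Put $y_k(j)=d_{k-1}(j+t_k)$, and let $p$ be its fractional part. The integrality condition forces

$$\zeta_k(j)=\begin{cases}1-p,&e_k(j)<p-\frac12,\\-p,&\text{otherwise.}\end{cases}\tag{7}$$

If $e_k$ were independent of $d_{k-1}$, then given $d_{k-1}$ the $\zeta_k(j)$ would be independent, with mean zero and variance

$$a_k(j)=p(1-p).$$

We call this the *free law*. The *free process* starts from an arbitrary real function and follows $d_k=d_{k-1}+S_k\zeta_k$ with the free law.

A merging pair is not free, but its total deviation from the free law is limited. Let $\mathcal F_k$ be generated by $d_0,e_1,\dots,e_{k-1}$. It determines $d_{k-1}$. Let $\mathcal F_{k,j}$ also include the $e_k(i)$ with $i<j$. Denote by $K_k(j)$ the Kullback–Leibler divergence of the law of $\zeta_k(j)$ given $\mathcal F_{k,j}$ from the free law, and put $\kappa_k=EK_k(0)$. Both $a_k$ and $\kappa_k$ vanish for $k>n$.

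**Lemma 1.** *Every merging pair satisfies* $\kappa:=\sum_{k\ge1}\kappa_k\le h(d_0)$.

*Proof.* Data processing gives $\kappa_k\le I(e_k(0);\mathcal F_{k,0})$. Let $\mathcal G$ be generated by $e_1,\dots,e_{k-1}$, and let $\bar e$ be a dyadic quantization of $e_k$. Independence and Eq. (4) give

$$H(\bar e(0))-h(\bar e\mid\mathcal G,d_0)=h(d_0\mid\mathcal G)-h(d_0\mid\mathcal G,\bar e).$$

Refining the quantization yields $I(e_k(0);\mathcal F_{k,0})=h(d_0\mid\mathcal G)-h(d_0\mid\mathcal G,e_k)$. The sum over $k$ telescopes. ∎

Let $\mu_k(j)=E[\zeta_k(j)\mid\mathcal F_{k,j}]$, and suppress the indices. For $|s|\le1$, the free law satisfies $\log Ee^{s\zeta}\le\frac12s^2(1+|s|)a$. The entropy inequality and Pinsker's inequality therefore give

$$|s\mu|\le K+\tfrac12s^2(1+|s|)\,a,\qquad \mu^2\le K/2.\tag{8}$$

By direct computation, the conditional variance and second moment of $\zeta$ each differ from $a$ by at most $|\mu|$. Equation (8) with $s=\frac12$ gives $|\mu|\le a/2+2K$.

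Consecutive stages are related by

$$y_{k+1}(j)=d_{k-1}(j+t_{k+1})+\sum_i\phi(j-i)\zeta_k(i),\tag{9}$$

where $\phi(l)=\mathrm{sinc}(l+t_{k+1}-t_k)$. For some $c_0=c_0(\Lambda)>0$,

$$\frac{c_0}{1+|l|}\le\|\phi(l)\|\le|\phi(l)|\le\frac2{1+|l|}.\tag{10}$$

Let $\delta=c_0/6$, and let $L_0=L_0(\Lambda)$ be the integer chosen in Appendix B. Define

$$\mathcal A_k=\sum_j\frac{a_k(j)}{1+j^2},\qquad \mathcal B_k=\sum_{|j|\le L_0}a_k(j),\qquad \chi_k=\mathbf 1\Big\{\max_{|j|\le L_0}\|y_k(j)\|\ge\delta\Big\}.$$

The next lemma, derived in Appendix A, expresses that a disturbance of the free process produces lasting diffusion which is spatially uniform on average.

**Lemma 2.** *There is $c_2=c_2(\Lambda)>0$ with the following property. Suppose that real numbers $\omega_{r,j}$ satisfy $|\omega_{r,j}|\le B/(1+j^2)$ and $\sum_j\omega_{r,j}\ge1$. For $T\ge T_0(\Lambda,B)$, the free process started from any $d_{k-1}$ with $\chi_k=1$ satisfies*

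$$E\sum_{r=0}^{T-1}\sum_j\omega_{r,j}\,a_{k+r}(j)\ge c_2T.$$

Let $\tilde a_{k,r}(j)$ be the mean of $a_{k+r}(j)$ in the free process started from $d_{k-1}$. Appendix B derives the following estimates.

**Lemma 3.** *For every merging pair, every $\varepsilon>0$, and every $\mathcal F_k$-measurable $w\in[0,1]$,*

$$E[w\mathcal A_k]\le CE[w(\mathcal B_k+\mathcal B_{k+1})]+C\kappa_k,\tag{11}$$

$$E[w\mathcal B_k]\le CE[w\chi_{k+1}]+\varepsilon E[w\mathcal A_k]+C_\varepsilon\kappa_k,\tag{12}$$

$$\big|E[w(a_{k+r}(j)-\tilde a_{k,r}(j))]\big|\le\varepsilon Ew+C_{\varepsilon,r,j}\sum_{l=k}^{k+r}\kappa_l.\tag{13}$$

We can now estimate the cost of merging. Fix an integer $M\ge2$ and put $1/\tau=1-1/(2M)$. Choose a smooth even function $\hat\psi\ge0$ which equals $\sqrt\tau$ for $|f|\le\frac12-\frac1{2M}$, vanishes for $|f|\ge\frac12$, and satisfies $\hat\psi(f)^2+\hat\psi(1/\tau-f)^2=\tau$ on the positive transition band. Its inverse Fourier transform $\psi$ decays rapidly, and the translates of $\psi$ by multiples of $\tau$ are orthonormal. The convolution $\psi*d_k$ can be computed from the samples of $d_k$ on any of the grids.

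**Proposition 4.** *For every merging pair, $t\in[0,1]$, and $\varepsilon>0$,*

$$E\log(1+|\psi*d_0(t)|)\le(\tau+\varepsilon)\,h(d_0)+C_\varepsilon.$$

*Proof.* We choose three large parameters $b,T,A$, in this order. Let $X_k\in\mathbb R^b$ have coordinates $\psi*d_k(t+l\tau)$, $0\le l<b$. Then $X_n=0$, and

$$X_k-X_{k-1}=\sum_j\zeta_k(j)\Psi_{k,j},\qquad \Psi_{k,j}=\big(\psi(t+l\tau-j-t_k)\big)_{0\le l<b}.$$

Parseval's identity gives $\sum_j\Psi_{k,j}\Psi_{k,j}^{\mathsf T}=I$. If $\rho_j$ is the distance from $j$ to $[0,b\tau]$, then $|\Psi_{k,j}|\le C(1+\rho_j)^{-4}$. In particular, $|X_k-X_{k-1}|\le C_b$. With $g_j=\min\{1,b/(1+\rho_j)^2\}$ and $b$ large,

$$G:=\sum_jg_j\le b\tau+C\sqrt b,\qquad \sum_jg_j^{-1}\Psi_{k,j}\Psi_{k,j}^{\mathsf T}\preceq(1+1/b)I.$$

Define the following functions of $X\in\mathbb R^b$:

$$V=\frac{b-4}2\log\Big(1+\frac{|X|^2}{A^2}\Big),\qquad u=\frac1{A^2+|X|^2},$$

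$$v_{k,j}=\frac12\Psi_{k,j}^{\mathsf T}(\nabla^2V)\Psi_{k,j}-\frac{(\nabla V\cdot\Psi_{k,j})^2}{2g_j}.$$

Since $\operatorname{tr}\nabla^2V\ge(b-4)(b-2)u$ and $|\nabla V|^2\le(b-4)^2u$, for $b\ge6$ we have

$$\sum_jv_{k,j}\ge u,\qquad |v_{k,j}|+A|\nabla v_{k,j}|\le\frac{C_b\,u}{1+j^2}.\tag{14}$$

Put $u_k=u(X_{k-1})$. For large $A$, this changes by a factor of at most two over $T$ stages.

*One stage.* Expand $V(X_k)$ about $X_{k-1}$ and take expectations.

- In the linear term, apply Eq. (8) with $s=\nabla V\cdot\Psi_{k,j}/g_j$ and multiply by $g_j$. Here $|s|\le C_b/A$.
- In the quadratic term, for $i\le j$, $E[\zeta_k(i)\zeta_k(j)\mid\mathcal F_k]$ differs from $a_k(j)\mathbf 1_{i=j}$ by at most $E[|\mu_k(j)|\mid\mathcal F_k]$. Equation (8) with $s=1/A$ gives $u|\mu|\le(K+ua)/A$.
- The remainder is at most $(C_bu_k/A)\sum_j\zeta_k(j)^2/(1+j^2)$.

Together these give

$$EV(X_k)-EV(X_{k-1})\ge-(G+C_b/A)\kappa_k+E\Gamma_k,\tag{15}$$

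where

$$\Gamma_k=\sum_jv_{k,j}(X_{k-1})a_k(j)-\frac{C_b}Au_k\mathcal A_k.$$

Scan the stages $k\ge1$ in order. Whenever $\chi_k=1$ and $k$ is not already covered, open the window $k,\dots,k+T-1$. Let $o_k$ indicate that a window opens at $k$, and let $q_k$ indicate that $k$ lies in no window. Both are $\mathcal F_k$-measurable. Put $W=\sum_kE[o_ku_k]$.

*Stages outside the windows.* Consider the finite sums $Q=\sum_kE[q_ku_k\mathcal A_k]$ and $Q'=\sum_kE[q_ku_k\mathcal B_k]$. Apply Eqs. (11) and (12) with $w=A^2q_ku_k$. Since $q_k\le q_{k+1}+o_{k+1}$ and $q_k\chi_{k+1}\le o_{k+1}$,

$$Q\le C(Q'+W+\kappa/A^2),\qquad Q'\le CW+\varepsilon' Q+C_{\varepsilon'}\kappa/A^2.$$

A small fixed $\varepsilon'$ gives $Q\le C(W+\kappa/A^2)$. By Eq. (14),

$$\sum_kE[q_k\Gamma_k]\ge-C_b(W+\kappa/A^2).\tag{16}$$

The constant here does not depend on $T$.

*Stages inside the windows.* In a window opened at $k$, evaluate every $v_{k+r,j}$ at $X_{k-1}$ and drop the last term of each $\Gamma_{k+r}$. By Eq. (14), the total change is at most $C_{b,T}u_k/A$.

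Next replace $a_{k+r}(j)$ by $\tilde a_{k,r}(j)$. For large $|j|$, use Eq. (14). For the finitely many other $j$, apply Eq. (13) to the rescaled positive and negative parts of $o_kv_{k+r,j}(X_{k-1})$. The expected change can be made at most $E[o_ku_k]+C_{b,T}A^{-2}\sum_{l=k}^{k+T}\kappa_l$.

By Lemma 2, the resulting sum is at least $c_2Tu_k$. Hence

$$\sum_kE[(1-q_k)\Gamma_k]\ge(c_2T-1-C_{b,T}/A)W-C_{b,T}\,\kappa/A^2.\tag{17}$$

Sum Eq. (15) over $k$ and insert Eqs. (16) and (17). For large $T$, and then large $A$, the total coefficient of $W$ is nonnegative and $EV(X_0)\le(G+1)\kappa$. By Lemma 1,

$$E\log(1+|X_0|)\le\frac{G+1}{b-4}\,h(d_0)+\log 2A.$$

For large $b$ the fraction is at most $\tau+\varepsilon$. ∎

Let $\Pi$ be the ideal filter, acting on integer-time samples, that passes $\frac12-\frac1{2M}\le|f|\le\frac12$.

**Proposition 5.** *If a merging pair satisfies $E|\Pi d_{-1}(0)|^2\le1$, then $E\log(1+|d_0(0)|)\le C$ and $H(d_0(0))\le C$.*

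*Proof.* Since $d_0(j)=d_{-1}(j)+\zeta_0(j)$, we have $E|\Pi d_0(0)|^2\le4$. The impulse response of $M\Pi$ is $(-1)^j\mathrm{sinc}(j/M)$, which equals one at zero and vanishes at the other multiples of $M$. The samples $d_0(j)$ with $j\notin M\mathbb Z$ therefore predict $d_0(0)$ with mean square error at most $4M^2$.

Put $\Phi=E\log(1+|d_0(0)|)$, which is finite. Equation (4), applied to blocks of length $M$, and Eq. (5) give

$$h(d_0)\le\Big(1-\frac1M\Big)H(d_0(0))+C\le\Big(1-\frac1M\Big)(1+\varepsilon)\Phi+C_\varepsilon.$$

The filter $1-\hat\psi/\sqrt\tau$ is bounded by one and supported in the passband of $\Pi$. Thus $d_0(0)-\psi*d_0(0)/\sqrt\tau$ has mean square at most 4. Proposition 4 yields

$$\Phi\le(\tau+\varepsilon)\Big(1-\frac1M\Big)(1+\varepsilon)\Phi+C_\varepsilon.$$

Since $\tau(1-1/M)<1$, a small $\varepsilon$ gives $\Phi\le C$. Equation (5) completes the proof. ∎

## 4. THEORETICAL RESULTS

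**Theorem 1.** *For the dithered chain (1) with $\beta<1$, there is a constant $C(\Lambda,\beta)$ such that*

$$\mathcal E_n\le C(\Lambda,\beta),\qquad \mathcal L_n\le C(\Lambda,\beta)$$

*for every $n$, $\sigma$, $\Delta$, and sequence of delays in $\Lambda$.*

*Proof.* Choose $M$ with $\beta<1-1/M$, and take two copies of the chain that are conditionally independent given $\mathcal O$. The second input is a randomized estimate of the first, and $z_0'-z_0=d_0$ on the integers. Therefore

$$\mathcal E_n\le\sup_{0\le t\le1}E\log(1+|d_{-1}(t)|),\qquad \mathcal L_n=h(z_0\mid\mathcal O,z_0')\le H(d_0(0)).\tag{18}$$

Since $\Pi d_{-1}=0$, Proposition 5 bounds $H(d_0(0))$, and hence $\mathcal L_n$ and $h(d_0)$. Moreover,

$$\psi*d_0(t)=\sqrt\tau\,d_{-1}(t)+\sum_j\psi(t-j)\zeta_0(j),$$

and the last sum is bounded. Proposition 4 now bounds $\mathcal E_n$. ∎

In particular, the restored signal is wrong by more than $R\Delta$ with probability at most $C/\log(1+R)$, however long the chain is. The next result includes the critically sampled signals of Ref. [3].

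**Theorem 2.** *For the dithered chain with $\beta\le1$ and every $\varepsilon>0$,*

$$\mathcal L_n\le\varepsilon\log(n+1)+C(\Lambda,\varepsilon),$$

*uniformly in $\sigma$, $\Delta$, and the sequence of delays in $\Lambda$.*

*Proof.* Choose $M\ge\max\{2,1/\varepsilon\}$ and put $Z(j)=\lfloor\Pi(x-x_n)(j)\rfloor$. Adding independent uniform variables on $[0,1)$ to $Z$ gives a sequence with differential entropy rate $h(Z)$. Its power is at most $(n+2)^2$ in the passband of $\Pi$, which has measure $1/M$, and at most one outside it. The Gaussian maximum-entropy bound and Jensen's inequality give

$$h(Z)\le M^{-1}\log(n+1)+C.$$

Take two copies that are conditionally independent given $(\mathcal O,Z)$. They form a merging pair with $|\Pi d_{-1}(0)|\le1$. As in Eq. (18), $\mathcal L_n\le h(Z)+H(d_0(0))$. Proposition 5 bounds the last term. ∎

The guard band cannot be omitted from the error bound of Theorem 1. Appendix C derives the following converse.

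**Theorem 3.** *For the dithered chain with $\beta=1$ and all delays equal to one irrational number, $\sup_{n,\,\sigma/\Delta}\mathcal E_n=\infty$.*

## 5. AN APPLICATION TO CONVERTERS WITHOUT DITHER

Set $\theta_k(j)=\frac12$ in Eq. (1). Each stage is then the converter of Ref. [3], with unit gain and a uniform antisymmetric quantizer without clipping. The receiver observes only $z_n$.

**Theorem 4.** *Suppose that the delays lie in $\Lambda$ and that $t_0,\dots,t_n$ are distinct, as they are for a constant irrational delay. For the undithered chain, the bounds of Theorem 1 (if $\beta<1$) and Theorem 2 (if $\beta\le1$) hold for the upper limits of $\mathcal E_n$ and $\mathcal L_n$ as $\sigma/\Delta\to\infty$ at fixed $n$. The constants do not depend on $n$.*

*Proof.* The reductions to two copies, and the bound on $h(Z)$, did not use the dither. By Eq. (5), it remains to pass the logarithmic moments of $d_0(0)$ and $d_{-1}(t)$ to the limit.

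Keep $\Delta=1$ and put $U_k(j)=x(j+t_k)\bmod1$. From any sequence $\sigma\to\infty$, extract a subsequence along which the joint law of $(U,e,U',e')$ converges weakly. Values of $x/\sigma$ at distinct times have a joint density. By the Riemann–Lebesgue lemma, the limiting $U_k(j)$ are independent and uniform.

Suppose inductively that, in the limit, $e_0,\dots,e_{k-1}$ have independent uniform entries and are functions of $U_0,\dots,U_{k-1}$. The spectral measure of each of these error sequences then converges weakly to $1/12$ times Lebesgue measure. The tail of a sinc series is a filter with a bounded, piecewise continuous transfer function. Its output power therefore converges to $1/12$ times the sum of its squared coefficients, which is small for a distant tail. The sinc series thus pass to the limit, and

$$e_k(j)\equiv\tfrac12-U_k(j)-\sum_{l<k}S_le_l(j+t_k)\pmod1.$$

This proves the induction step, and the argument applies equally to $e'$.

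The same tail estimate preserves the integrality conditions and the bound $E|\Pi d_{-1}(0)|^2\le1$, or the identity $\Pi d_{-1}=0$. It also gives convergence in law of $d_0(0)$ and $d_{-1}(t)$. These have second moments at most $(n+1)^2$, and $d_{-1}$ is Lipschitz in mean square with constant $\pi(n+1)$. Their logarithmic moments therefore converge, uniformly in $t$. The limit is a merging pair, so Propositions 4 and 5 apply as before. ∎

By the Slepian–Wolf theorem for ergodic sources [11], a checksum computed from the first digitization, at any rate above $\mathcal L_n$, allows long blocks of it to be recovered from the last one with vanishing error probability. In the setting of Theorem 4, a guard band makes this rate bounded independently of the number of conversions.

## 6. CONCLUSIONS

In the chains considered here the noise power grows linearly, but this growth does not measure the information destroyed. Any guard band keeps both the lost information and the mean logarithmic restoration error bounded. At critical sampling the lost information is $o(\log n)$, while the restoration error need not stay bounded.

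The results assume a common sampling rate, ideal interpolation, finitely many possible delays, no clipping, and exact knowledge of the chain. We have not bounded the mean square restoration error, computed the constants, or given an efficient estimator. It also remains open whether $\mathcal L_n$ is bounded at critical sampling.

## Appendix A. Derivation of Lemma 2

Throughout this appendix the process is free, $R$ and $L$ are large, and all estimates are uniform in the current state. The *mass* of a set of sites at stage $k$ is the sum of $\|y_k(j)\|$ over that set. Note that $\|y_k(j)\|/2\le a_k(j)\le\|y_k(j)\|$.

Generate the free law by declaring site $j$ *open* with probability $2\|y_k(j)\|$. At an open site, a fair coin chooses between the two neighbouring integers. At other sites, the nearest integer is chosen. Reversing the coin at $i$ changes $y_{k+1}(j)$ by $\pm\phi(j-i)$.

**Amplification.** An *$(N,L)$-pattern* is a family of at least $N$ sets of sites, at mutual distances at least $L$, each of mass at least $c_0/8$.

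Select $N\le L^{1/4}$ open sites at mutual distances at least $L$, without looking at the coins. We claim that, with probability at least $1-e^{-N/16}$, the next stage has a $(cN\log L,L^{1/4})$-pattern within distance $2\sqrt L$ of them.

To each selected site $i$ attach the intervals $i+[4^q,2\cdot4^q)$ with $L^{1/4}\le4^q\le L^{1/2}$. There are $P\ge c\log L$ intervals per site, all at mutual distances at least $L^{1/4}$. Fix all other randomness and toss the $N$ coins twice.

Suppose that the coin at $i$ differs between the two tosses. On one of its intervals, it contributes a difference at distance at least $c_0/(2\cdot4^q)$ from $\mathbb Z$. The other coins contribute at most $4N/L\le c_0/(4\cdot4^q)$. That interval therefore has mass at least $c_0/8$ in one of the two outcomes.

If both outcomes have fewer than $PN/8$ such intervals, fewer than $N/4$ coins differ. This has probability at most $e^{-N/8}$. Taking a square root proves the claim.

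Each set in a pattern contains an open site with probability at least $c$, independently of the others. Hence, except with probability $2e^{-cN}$, an $(N,L)$-pattern with $N\le L^{1/4}$ is followed by a $(cN\log L,L^{1/4})$-pattern within distance $2\sqrt L$.

Call a stage *active at $(J,R)$* if $[J-R,J+R]$ has mass at least $\log^6R$. Apply the claim to a single open site with $L=\sqrt R$, and amplify six more times. For $|j|\le R/2$, this gives

$$\Pr\{\text{stage }k+7\text{ is active at }(0,R)\}\ge c\,\|y_k(j)\|,\tag{A.1}$$

with $c$ independent of $R$.

**Persistence.** Let stage $k$ be active at $(J,R)$. For $|j-J|\le2R$ and $1\le s\le\log R$,

$$\Pr\{\|y_{k+1}(j)\|\le s/R\}\le Cs/\log^3R.\tag{A.2}$$

Indeed, put $N=\log^6R$. The sites of $[J-R,J+R]$ farther than $N/4$ from $j$ have mass at least $N/2$. Except with probability $e^{-cN}$, we can select $\lfloor N/16\rfloor$ open ones. Their coefficients in Eq. (9) have moduli between $c/R$ and $8/N$. As their coins vary, $y_{k+1}(j)$ stays in an interval of length $\frac12$, so it can come within $s/R$ of only one integer. The Littlewood–Offord–Erdős inequality [12] now gives Eq. (A.2). That inequality says that a sum of $m$ independent fair signs, with coefficients of modulus at least one, lies in a given interval of length one with probability at most $C/\sqrt m$.

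Now let $|J'-J|\le R$. Inside $[J'-R/4,J'+R/4]$, choose $\lfloor(\log R)/8\rfloor$ intervals of $\lceil R/\log R\rceil$ sites, separated by at least $\sqrt R$. Use Eq. (A.2) with $s=\log R$, and Markov's inequality twice. Except with probability $C/\log^2R$, at least half of these intervals have mass at least $\frac12$ at stage $k+1$.

Six or seven amplifications then produce mass at least $c\log^7R$ within $R/2$ of $J'$. Thus, for any prescribed $R'\in[R/2,2R]$, each of the stages $k+7$ and $k+8$ is active at $(J',R')$ except with probability $C/\log^2R$.

Starting from $(0,R)$, double the radius $q$ times and then halve it $q$ times, moving the centre to $j$ at the first halving. This is permitted when $2^qR\ge|j|$. The duration can be any integer in $[14q,16q]$, and the failure probabilities sum to at most $C/\log R$. A final use of Eq. (A.2) shows that, if stage $k$ is active at $(0,R)$,

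$$\Pr\{\|y_{k+r}(j)\|\le1/R\}\le C/\log R\qquad\text{for }r\ge r_0(j,R).\tag{A.3}$$

**Duality.** For a finitely supported function $\xi:\mathbb R\to\mathbb Z$, put

$$F(\xi,d)=\exp\Big(2\pi\mathrm i\sum_t\xi(t)d(t)\Big),\qquad \xi^*=\sum_t\xi(t)\,\mathrm{sinc}(\cdot-t).$$

The Fourier transform of the triangular function is $\mathrm{sinc}^2$. Hence the free rounding error $\zeta$ of a number $y$ satisfies

$$Ee^{2\pi\mathrm is\zeta}=\sum_{m\in\mathbb Z}\mathrm{sinc}^2(s+m)\,e^{2\pi\mathrm imy},$$

and the coefficients sum to one.

Define a *dual step* on grid $l$ as follows. Put $s_j=\xi^*(j+t_l)$, and draw independent integers $m_j$ with probabilities $\mathrm{sinc}^2(s_j+m_j)$. Obtain $\xi'$ by adding $m_j$ to $\xi$ at $j+t_l$. Only finitely many $m_j$ are nonzero, because $\sum s_j^2<\infty$. If $E'$ averages over the dual step, then

$$E[F(\xi,d_l)\mid d_{l-1}]=E'F(\xi',d_{l-1}).\tag{A.4}$$

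Iterate through the grids in reverse order. Stop when $\xi=0$, or at a *large jump*, meaning that $|s_j+m_j|\ge R^2$ for some $j$.

Along any infinite sequence of grids, this stopping occurs almost surely. To see this, put $\alpha=\sum_j\|s_j\|^2$ at each step. A large jump has conditional probability at least $1-e^{-c_R\alpha}$, so one occurs if the sum of the $\alpha$'s diverges. The probability that some $|s_j+m_j|$ exceeds $\frac12$ is at most $C\alpha$. If the sum converges, the conditional Borel–Cantelli lemma therefore shows that eventually $|s_j+m_j|=\|s_j\|$ for all $j$. The squared $L^2$ norm of the new $\xi^*$ is then $\alpha$, which tends to zero. Once the norm is below $\frac12$, all later $m_j$ vanish. Thus $\xi$ is eventually constant with $\xi^*=0$, which means $\xi=0$.

**Spatial uniformity.** Start the dual with the value $m$ at $j+t_{k+r}$, where $0<|m|\le R$. Seen from that point, its law depends only on $m$ and the preceding delays. By Dini's theorem on the compact space $\Lambda^{\mathbb N}$, it stops within $r_1(R)$ steps except with probability $1/R$, uniformly in the delays. There are finitely many delay sequences of length $r_1$. Hence, except with a further probability $1/R$, all jumps in these steps lie within a distance $C_R$ of the starting point.

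At a stopping step with a large jump, condition on the dual history, on the leftmost site $i$ of a large jump, and on all jumps other than $m_i$. The law of $m_i$ is then proportional to $(s_i+m_i)^{-2}$ on $|s_i+m_i|\ge R^2$. Summation by parts gives

$$|E'e^{2\pi\mathrm im_iy}|\le C/(R^2\|y\|).$$

In Eq. (A.4), the relevant $y$ is $y_l(i)$, and the free process is independent of the dual. If stage $k$ is active at $(0,R)$ and $r$ is large, Eq. (A.3) bounds the contribution of large jumps by $C/\log R$.

Up to this error, $Ee^{2\pi\mathrm imy_{k+r}(j)}$ therefore equals the probability that the dual stops at zero within $r_1$ steps. That probability depends neither on $j$ nor on the initial function. The Fourier series

$$a_l(j)=\sum_{m\ne0}\frac{1-e^{2\pi\mathrm imy_l(j)}}{2\pi^2m^2}\tag{A.5}$$

now gives, after enlarging $r_0$,

$$|Ea_{k+r}(j)-\bar a_{k+r}|\le C/\log R\qquad\text{for }r\ge r_0(j,R).\tag{A.6}$$

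Here $\bar a_{k+r}$ depends only on $R$ and the delays.

Fix $R_0$ for which the bound in Eq. (A.3) is at most $\frac12$. The initial function $d_{k-1}\equiv\frac12$ is active at both $(0,R_0)$ and $(0,R)$. For it, $Ea_{k+r}(0)\ge1/(4R_0)$ when $r$ is large. Consequently $\bar a_{k+r}\ge c_1:=1/(5R_0)$ for large $R$ and $r$.

**Conclusion.** By Eq. (A.1), $\chi_k=1$ gives activity at $(0,R)$ within seven stages with probability at least some $p_0=p_0(\Lambda)\in(0,1)$, for every large $R$. Choose $J\ge L_0$ with $\sum_{|j|>J}B/(1+j^2)\le p_0c_1/8$. Then choose $R\ge2J$ large, and let $k+\nu$ be the first stage from $k$ onward that is active at $(0,R)$.

For $|j|\le J$, Eq. (A.1) gives

$$\sum_{r\ge0}E[a_{k+r}(j);\,r<\nu]\le C\sum_{r\ge0}\Pr\{r<\nu\le r+7\}\le7C.$$

For $r\ge\nu+r_0$, with $r_0=r_0(J,R)$, Eq. (A.6) shows that $\sum_{|j|\le J}\omega_{r,j}a_{k+r}(j)$ has conditional mean at least $c_1/2$. The expectation in Lemma 2 is therefore at least

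$$\tfrac12p_0c_1(T-7-r_0)-\tfrac18p_0c_1T-CB(1+r_0).$$

This exceeds $p_0c_1T/4$ for large $T$. ∎

## Appendix B. Derivation of Lemma 3

Let $s_j=\xi^*(j+t_k)$ for some $\xi$ as in Appendix A. Split $\sum_js_j\zeta_k(j)$ into

$$Y_1=\sum_{|j|\le L}s_j\zeta_k(j),\quad Y_2=\sum_{|j|>L}s_j(\zeta_k(j)-\mu_k(j)),\quad Y_3=\sum_{|j|>L}s_j\mu_k(j).$$

Write $E_k$ for conditioning on $\mathcal F_k$. The terms of $Y_2$ are martingale differences bounded by $|s_j|$. Orthogonality and Burkholder's square-function inequality give

$$E_kY_2^2\le C_\xi/L,\qquad E_kY_2^4\le(C_\xi/L)\,E_kY_2^2.\tag{B.1}$$

Let $D$ be the divergence of the law of $(\zeta_k(j))_{|j|\le L}$ given $\mathcal F_k$ from the free law. Then

$$ED\le(2L+1)\kappa_k,\qquad EY_3^2\le C_{\xi,L}\,\kappa_k.\tag{B.2}$$

The first bound follows from the chain rule and convexity. For the second, $Y_3$ is the output of a filter with bounded transfer function applied to the stationary sequence $\mu_k$, so Eq. (8) applies. The constants depend on $\xi$ only through bounds on its support and on $\sum|\xi|$.

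**Equation (11).** By Eq. (9), $y_{k+1}(0)=y_*+Y_1+Y_2+Y_3$, with $y_*$ determined by $\mathcal F_k$. We may reduce $y_*$ modulo one to $[-\frac12,\frac12]$. If $|y_*|\le\frac14$, then $\|y_*+Y_2\|^2\ge(y_*+Y_2)^2-64Y_2^4$. Otherwise, $\|y_*+Y_2\|^2\ge\frac1{32}-Y_2^2$. By Eq. (B.1), we can fix $L=L_0$ so large that, in both cases,

$$\tfrac12E_kY_2^2\le E_k\|y_*+Y_2\|^2\le3E_k[a_{k+1}(0)+Y_1^2+Y_3^2].$$

The bounds following Eq. (8) give

$$E_kY_2^2\ge\sum_{|j|>L_0}s_j^2\big(\tfrac12a_k(j)-2E_kK_k(j)\big),\qquad E_kY_1^2\le2\mathcal B_k+2\sum_{|j|\le L_0}E_kK_k(j).$$

Since $s_j^2\ge c/(1+j^2)$, multiplying by $w$ and using Eq. (B.2) proves Eq. (11).

**Equation (12).** Decompose $y_{k+1}(i)$ in the same way, for $|i|\le L_0$ and $L\ge2L_0$. The two values of $\zeta_k(i)$ change $Y_1$ by $\phi(0)$, and $\|\phi(0)\|\ge6\delta$. The event $\|y_*+Y_1\|\ge3\delta$ therefore has free probability at least $\|y_k(i)\|\ge a_k(i)$.

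Its free probability $P$ and true conditional probability $P'$ satisfy the Hellinger bound $(\sqrt P-\sqrt{P'})^2\le D$. Thus $P\le2P'+2D$, and

$$a_k(i)\le2E_k\big[\chi_{k+1}+\delta^{-4}Y_2^4+\delta^{-2}Y_3^2\big]+2D.$$

By Eq. (B.1), $E[wY_2^4]\le(C/L)(E[w\mathcal A_k]+\kappa_k)$. Summing over $i$ and taking $L$ large proves Eq. (12).

**Equation (13).** By Pinsker's inequality, the true and free conditional means of $F(\xi,d_l)$ given $\mathcal F_l$ differ by at most

$$\sqrt{2D}+C_\xi L^{-1/2}+2\pi E_l|Y_3|.$$

Take $L$ large and use Eq. (B.2). For $l\ge k$, this difference, multiplied by $w$, has expectation at most $\varepsilon Ew+C_{\xi,\varepsilon}\kappa_l$.

Truncate Eq. (A.5) with uniform error $\varepsilon$. For each remaining $m$, run an independent dual for $r$ steps from $j+t_{k+r}$, without stopping. Except with probability $\varepsilon$, its states have support and $\sum|\xi|$ bounded in terms of $\varepsilon,r,j$. Telescope Eq. (A.4) from $d_{k+r-1}$ to $d_{k-1}$, using the preceding estimate at each step. The final term gives $\tilde a_{k,r}(j)$ up to the truncation error. Rescaling $\varepsilon$ proves Eq. (13). ∎

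## Appendix C. Derivation of Theorem 3

Continue the grids and the independent uniform errors to negative $k$. Put $W_k=\sum_{l=k+1}^nS_le_l$, and let $I_k(j)$ and $\eta_k(j)$ be the integer and fractional parts of $W_k(j+t_k)$. The observation $\mathcal O$ is equivalent to $(x_n,\eta_0,\dots,\eta_n)$.

Let $\mathcal G_k$ be generated by $\eta_{k+1},\dots,\eta_n$. The quantity $\ell_{n-k}=h(I_k\mid\mathcal G_{k-1})$ depends only on $n-k$, and $0\le\ell_N\le C\log(N+2)$.

Let $\bar\eta$ consist of the first $m$ binary digits of $\eta_k$. Equation (4) gives

$$h(\bar\eta\mid\mathcal G_k)+h(I_k\mid\mathcal G_k,\bar\eta)=h(I_k,\bar\eta\mid\mathcal G_k,I_{k+1})+\ell_{n-k-1}-h(I_{k+1}\mid\mathcal G_k,I_k,\bar\eta).$$

The last term vanishes as $m\to\infty$, since $W_k$ and $\eta_{k+1}$ determine $W_{k+1}$. The first term on the right is at least $m\log2$. Indeed, the Zamir–Feder inequality [13] implies that finitely many orthonormal linear combinations of independent uniform variables on unit intervals have nonnegative joint differential entropy. Infinite combinations follow by truncation, and we apply this to the samples of $S_{k+1}e_{k+1}$.

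Since $\beta=1$, the $x_n(j)$ are independent given the errors. By Eq. (4), applied to quantizations of $x_n$, conditioning also on $x_n$ lowers $h(\bar\eta\mid\mathcal G_k)$ by at most $\frac12\log(1+(n+1)/(12\sigma^2))$. Letting $m\to\infty$ and using Pinsker's inequality, we obtain

$$E\big|E[e^{2\pi\mathrm i\eta_k(0)}\mid\mathcal G_k,x_n]\big|^2\le2(\ell_{n-k}-\ell_{n-k-1})+o(1)\tag{C.1}$$

as $\sigma\to\infty$.

Suppose that $\mathcal E_n\le B$ for all $n$ and $\sigma$. Let $d=x'-x$ for two copies that are conditionally independent given $\mathcal O$. This is an entire function, and $E\log^+|d|$ is subharmonic and 1-periodic. Its mean along the line $\operatorname{Im}z=y$ is therefore convex in $y$. That mean is at most $2B$ at $y=0$ and grows at most like $\pi|y|$, so it is at most $2B+\pi|y|$. The submean inequality and Cauchy's estimate then bound the Lipschitz constant of $d$ on $[0,1]$ in probability, uniformly in $n$ and $\sigma$.

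Since the delay is irrational, we can fix $k<k'<0$, independently of $n$ and $\sigma$, with $|t_k-t_{k'}|<\frac14$ so small that

$$E\cos2\pi\big(d(t_k)-d(t_{k'})\big)\ge\tfrac12 .$$

Modulo one, $\eta_k(0)-\eta_{k'}(0)$ equals $W_{-1}(t_k)-W_{-1}(t_{k'})$ plus a linear combination of errors with negative indices. The coefficients of this combination are square summable and have modulus below one. Its characteristic function at $2\pi$ is therefore a positive number $\gamma$, independent of $n$ and $\sigma$. Since $W_{-1}=x_n-x$,

$$E\big|E[e^{2\pi\mathrm i(\eta_k(0)-\eta_{k'}(0))}\mid\mathcal O]\big|^2=\gamma^2E\cos2\pi\big(d(t_k)-d(t_{k'})\big)\ge\gamma^2/2.$$

By Jensen's inequality, the left side is at most that of Eq. (C.1). Hence $\ell_N-\ell_{N-1}\ge\gamma^2/4$ for all large $N$, contradicting $\ell_N=O(\log N)$. ∎
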